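\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oracle}{\ensuremath{\mathsf{Oracle}}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Bandit Learning with Positive Externalities in Hidden Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that satisfies a user tends to attract more users of the same type. Shah, Blanchet and Johari studied learning under this feedback when each item has its own separate audience. We study overlapping audiences: there are any number of user types, the unknown payoff matrix is arbitrary apart from a positive floor, and the platform observes only rewards. We determine the minimax regret against the optimal policy that knows the matrix and the current population. If the externality has exponent $\alpha$, the regret is $T^{(2-\alpha)/(3-2\alpha)+o(1)}$ for $0<\alpha<1$, $\Theta(T\ln\ln T/\ln T)$ for $\alpha=1$, and $\Theta(T)$ for $\alpha>1$. For $\alpha<1$ our algorithm needs no knowledge of the number of types and no identifiability assumption. Its exponent cannot be improved even if there are only two types and they are revealed after each round.
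\end{abstract}

\section{Introduction}

News sites, stores and streaming services use bandit algorithms to decide what to show, and what they show determines who comes back. Shah, Blanchet and Johari \cite{SBJ} modeled this positive externality by letting the arrival rate of each audience grow as the $\alpha$th power of its past rewards. They showed that UCB can have linear regret, whereas balanced exploration achieves $\tilde O(T^{1-\alpha})$ for $\alpha<1$ and polylogarithmic regret for $\alpha\ge1$. They offered their model as a benchmark, expecting the effect of a changing population on learning to matter much more widely.

In that benchmark a reward on an item enlarges only that item's audience. The platform can therefore read the population off its own records, and the right long-run action is to show one item forever. Both features disappear when audiences overlap. A reward no longer reveals whose satisfaction it reflects, and an item may be worth showing because it builds the audience for another. The platform must then learn to control a hidden population that is never reset and becomes steadily harder to move.

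We analyze this problem for an arbitrary matrix of payoffs between user types and arms, with entries bounded below by a constant $\mu>0$. Regret is measured against the optimal dynamic policy. Table~\ref{tbl} summarizes the three kinds of results we obtain.

{\bf Lower bounds.} In Section~\ref{sec:lower} we show that stronger externalities make learning harder. For $\alpha>1$ regret is linear, already on a fixed pair of instances with two types. Thus the polylogarithmic guarantee of \cite{SBJ} does not survive overlapping audiences.

{\bf Suboptimality of classical approaches.} In Section~\ref{sec:classical} we show that for $\alpha<1$, exploring and then committing to an arm can give linear regret, however the exploration is done. The optimal policy may have to use an arm that is worse for every user type.

{\bf Optimal algorithms.} In Section~\ref{sec:alg} we match the lower bounds, so that sublinear regret is possible exactly when $\alpha\le1$. Our main result is an algorithm for $\alpha<1$, Touring Exploration (TE). It steers the hidden population around a short closed tour, learns two scalar functions that determine the value of every policy, and then follows the best plan. It never estimates the payoff matrix. Its regret exponent depends on neither the number of types nor the number of arms.

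\begin{table}[ht]
\centering
\def\arraystretch{1.7}
\begin{tabular}{c||c|c|c|}
 & $0<\alpha<1$ & $\alpha=1$ & $\alpha>1$\\ \hline\hline
Lower bound & $\Omega\big(T^{\frac{2-\alpha}{3-2\alpha}}\big)$ & $\Omega\big(T\frac{\ln\ln T}{\ln T}\big)$ & $\Omega(T)$\\ \hline
Upper bound & $T^{\frac{2-\alpha}{3-2\alpha}+o(1)}$ & $O\big(T\frac{\ln\ln T}{\ln T}\big)$ & $T$\\ \hline
Separate audiences \cite{SBJ} & $\tilde O(T^{1-\alpha})$ & polylog$(T)$ & polylog$(T)$\\ \hline
\end{tabular}
\caption{The first two rows give worst-case regret against the optimal dynamic policy. The last row gives regret on a fixed instance against the best arm.}
\label{tbl}
\end{table}

\section{Related work}

Several papers build on \cite{SBJ}. Zhou et al.\ \cite{ZLDD} let users choose arms in response to payments, again with one observable counter per arm. Deshpande et al.\ \cite{DJM} and Nadkarni et al.\ \cite{NMM} allow a matrix of payoffs, but reveal the user's type before the arm is chosen. The former compare policies by simulation, and the latter aim to enlarge one designated type.

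The closest algorithmic work is by Agarwal and Brown \cite{AB}, whose user has preferences that depend on the observed histogram of past choices. They note that visiting distant states multiplies the elapsed time. They therefore move to a few nearby states, query them, and fit a model. This gives $\tilde O(T^{3/4})$ regret for locally learnable classes against a restricted benchmark. We borrow this outline, and our payoff floor parallels their dispersion assumption. In our problem the state is hidden, the model class is infinite dimensional, and the benchmark is unrestricted.

Our model is a partially observed Markov decision process. Standard regret bounds for such processes use ergodicity or episodic resets, together with observability conditions \cite{ALA,LCSJ}. None of these is available here. Describing a hidden state through observable quantities is the idea behind predictive state representations \cite{LSS}.

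Without control, the population is a nonlinear P\'olya urn; see \cite{Arthur,Pemantle,GG}. The change of variables $N\mapsto\sum_{k<N}k^{-\alpha}$ is standard there, and we use Rubin's monopoly theorem \cite{Davis}. We also adapt four classical devices: recurrent nonuniform sampling \cite{Yen}, Carleman linearization \cite{Carleman}, the removal of geometric transients from a sequence \cite{Shanks}, and moment comparison for finite mixtures \cite{WY}.

\section{Preliminaries}

\subsection{Model}

{\bf Arms and rewards.} There are $m\ge2$ arms and $d\ge1$ user types. Fix $\mu\in(0,1)$. An instance consists of a matrix $M\in[\mu,1]^{d\times m}$ and initial popularities $\theta\in[1,\infty)^d$. In round $t$ the platform pulls an arm $I_t$, a user of type $J_t$ arrives, and the reward $X_t$ is Bernoulli with mean $M_{J_tI_t}$. Let $\Gamma_t=\sum_{k\le t}X_k$.

{\bf Arrivals with positive externalities.} Let $N_i(t)$ be $\theta_i$ plus the reward collected from type $i$ in the first $t$ rounds. Given the past, and independently of $I_t$, the user has type $i$ with probability
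\[
\lambda_i(t)=\frac{N_i(t-1)^\alpha}{Z(t-1)},\qquad Z(t)=\sum_jN_j(t)^\alpha .
\]
The reward process of \cite{SBJ} is the boundary case in which $M$ is diagonal.

{\bf Information.} The platform knows $T$, $m$ and $\alpha$, and observes only its own pulls and rewards. Let $\mathcal F_t$ be the full history, including types. Let $\cS$ be the simplex of distributions on arms, $x^\circ$ its center and $\mathsf e_a$ its vertices. We write $p_t\in\cS$ for the law of $I_t$ given $\mathcal F_{t-1}$. The $\ell_1$ norm is $|\cdot|$ and the maximum norm is $\|\cdot\|$. Note that $d\le|\theta|$.

\subsection{The oracle and regret}

\begin{definition}[\Oracle]
The \Oracle{} knows $M$ and $\theta$, observes $\mathcal F_{t-1}$ before round $t$, and maximizes its expected total reward $\E[\Gamma_T^*]$.
\end{definition}

The regret of a policy is $R_T=\E[\Gamma_T^*]-\E[\Gamma_T]$. For fixed $m,\alpha,\mu$ and an integer $\bar d\ge3$, the minimax regret $\mathcal R_T$ is the infimum over policies of the supremum of $R_T$ over instances with $|\theta|\le\bar d$.

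{\bf A fluid description for $0<\alpha<1$.} Put $q=1/(1-\alpha)$ and $\beta=q-1=\alpha q$. Products, quotients and powers of vectors in $\mathbb R^d$ are coordinatewise, and $\av{\cdot}$ is the average of the coordinates. Let $\bar M=\av{(Mx^\circ)^q}^{1/q}\in[\mu,1]$ and $A=M/\bar M$. Define
\[
y(t)=(d\,N(t))^{1/q},\quad \Psi(y)=\frac{q\av{y^\beta}}{\bar M},\quad h_t=\frac1{\Psi(y(t-1))},\quad u(t)=\sum_{k\le t}h_kp_k .
\]
Then $\av{y(t)^q}=|\theta|+\Gamma_t$. We will show that $y(t)\approx Au(t)$, so the population is summarized by the $m$ numbers $u(t)$. These are hidden too, because the clock $h_t$ is not observed.

In state $y$, arm $a$ has mean reward $r_a(y)=\av{(M\mathsf e_a)y^\beta}/\av{y^\beta}$. Hence, for $v\in\mathbb R^m_+$,
\begin{equation}\label{eq:id}
v\cdot r(y)=q\av{(Av)y^\beta}/\Psi(y).
\end{equation}
Set
\[
\varphi(v)=\av{(Av)^q}^{1/q},\qquad \psi(v)=\Psi(Av),\qquad \chi(x)=x\cdot r(Ax)=\frac{q\varphi(x)^q}{\psi(x)}\quad(x\in\cS).
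\]
The functions $\varphi$ and $\psi$ are homogeneous of degrees $1$ and $\beta$, and $\varphi(x^\circ)=1$.

A \emph{path} of length $S$ is a continuous piecewise linear map $v:[0,S]\to\mathbb R_+^m$ with $v(0)=0$ and directions $v'(s)\in\cS$. Thus $|v(s)|=s$. In the fluid picture a path earns $\varphi(v(S))^q$ and takes $\cost(v)$ rounds, where
\[
\cost(v)=\int_0^S\psi(v(s))\,ds .\qquad\text{Let}\quad V=\sup_v\frac{\varphi(v(S))^q}{\cost(v)} .
\]

\begin{proposition}\label{prop:oracle}
On every instance, $\E[\Gamma^*_T]/T$ tends to $V$ if $0<\alpha<1$, and to $\max_{i,a}M_{ia}$ if $\alpha=1$.
\end{proposition}

All proofs are deferred to the Appendix.

\section{Lower bounds}\label{sec:lower}

Suppose $\alpha<1$, and two arms serve different audiences with payoffs that differ by $n^{-1/2}$. For about $n$ rounds the platform cannot tell which is better, and it may build the wrong audience. Staying with that audience costs $Tn^{-1/2}$. Switching costs $T(n/T)^{1-\alpha}$, because the early rounds still account for a fraction $(n/T)^{1-\alpha}$ of $u(T)$. Equating the two costs gives the first bound below.

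\begin{theorem}\label{thm:lower}
The following hold even if each user's type is revealed after the round.
\begin{enumerate}
\item If $0<\alpha<1$, then $\mathcal R_T=\Omega(T^{(2-\alpha)/(3-2\alpha)})$.
\item If $\alpha=1$, then $\mathcal R_T=\Omega(T\ln\ln T/\ln T)$.
\item If $\alpha>1$, then $\mathcal R_T=\Omega(T)$.
\end{enumerate}
\end{theorem}

Parts 1 and 3 use two types, and Part 2 uses three. All three bounds hold even against the best fixed arm.

\section{Suboptimality of classical approaches}\label{sec:classical}

Explore-then-commit and arm elimination, including their balanced versions in \cite{SBJ}, are designed to settle on one arm. With overlapping audiences this can be the wrong goal.

\begin{proposition}\label{prop:commit}
Let $0<\alpha<1$ and $M=\left(\begin{smallmatrix}1/2&1\\1/8&1/2\end{smallmatrix}\right)$. Suppose that, with probability tending to one, a policy pulls only one arm after round $t_0=o(T)$. Then $R_T=\Omega(T)$.
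\end{proposition}

Arm 1 is worse for both types, but it favors the more valuable type in relative terms. Using it for a small initial fraction $f$ of the horizon costs order $fT$ and later returns order $f^{1-\alpha}T$.

\section{Optimal algorithms}\label{sec:alg}

\subsection{Touring exploration}

Let $0<\alpha<1$, and set
\[
\eps=T^{-\frac{1-\alpha}{3-2\alpha}}=T^{-\frac1{q+2}},\quad n=\lceil\eps^{-2}\rceil,\quad L=\lceil\ln T\ln\ln T\rceil,\quad K=\lceil2q\rceil,\quad D=\binom{m+K}{m}.
\]
To match the lower bound we will learn $\varphi$ and $\psi$ on the whole simplex, to accuracy $\eps T^{o(1)}$, within $nT^{o(1)}$ rounds. This takes three ingredients.

{\bf Following a path.} The platform keeps a position $\hat s_t$ on a path $v$ whose directions have positive entries. In round $t$ it takes $p_t$ to be the direction of the segment ahead of $\hat s_{t-1}$, draws $I_t\sim p_t$, and advances its position by
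\begin{equation}\label{eq:xi}
\xi_t=\frac{v_{I_t}(\hat s_{t-1})\,X_t}{q\,p_{t,I_t}\,G_t}.
\end{equation}
The step is cut short if it would pass the end of the segment. By \eqref{eq:id}, $\xi_t$ is an unbiased estimate of the hidden clock $h_t$ when $G_t=\av{(Av)y^\beta}$.

We use two substitutes for this quantity. The first, $G_t=\Gamma_{t-1}$, needs no model. The second, $G_t=\varphi(v)\Gamma_{t-1}^\alpha$, needs an estimate of $\varphi$. Its error is only quadratic in the distance from $y$ to $Av$, because $y=Av$ is an equality case of H\"older's inequality.

{\bf A short tour.} Moving $u/|u|$ a constant distance multiplies the elapsed time by a constant factor, so a tour of the simplex must have length $o(\ln T)$. We therefore measure at nodes that lie in a few tight clusters. Let $\omega=L^{-2}$, $\tau=L^{-m-3}$, $g=\lceil L^{1/m}\rceil$, $g'=\lceil(2L+1)/g\rceil$, and
\[
\mathcal Z=\Big\{\omega+(1-\omega)\tfrac{1+\cos(2\pi j/g+l\tau)}2:\ 0\le j<g,\ 0\le l<g'\Big\}.
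\]
For $z\in[0,1]^{m-1}$, obtain $\pi_a(z)\in\cS$ by inserting a $1$ in position $a$ and normalizing. The images of these $m$ maps cover $\cS$. The \emph{nodes} are the points $\pi_a(z)$ with $z\in\mathcal Z^{m-1}$. A \emph{cluster} is obtained by fixing $a$ and the index $j$ of each coordinate.

A \emph{lap} starts on the ray through $x^\circ$, visits the rays through the nodes cluster by cluster, and returns to the first ray. It passes from $sx$ to the next ray $x'$ along the segment to $(1+2m\|x'-x\|/\omega)sx'$. At each node it \emph{holds}, moving along the ray while $\ln s$ grows by $L^{-m}$. It ends by moving along the ray through $x^\circ$ while $s$ grows by a factor $L$. All directions have entries at least $\omega/(2m)$.

{\bf Removing the transient.} The initial population can bias measurements by $n^{-(1-\alpha)}$, which exceeds $\eps$ when $\alpha>1/2$. We remove this bias by repeating the lap. The \emph{extrapolated value} of numbers $b_0,\dots,b_{2D}$ is obtained by minimizing
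\begin{equation}\label{eq:res}
\max_{0\le j\le D}\Big|\sum_{l=0}^DQ_l\,(b_{j+l}-b)\Big|
\end{equation}
over $b\in\mathbb R$ and real monic polynomials $Q(z)=\sum_lQ_lz^l$ of degree $D$ with all roots in $|z|\le1/2$. It is the minimizing $b$.

\begin{definition}{\bf Touring Exploration (TE) Algorithm:}
\begin{enumerate}
\item \emph{Initialization.} Pull arms uniformly at random for $n$ rounds. Set $s_0=\hat s_n=\Gamma_n^{1/q}$.
\item \emph{Exploration.} From $s_0x^\circ$, follow $2D+1$ laps with $G_t=\Gamma_{t-1}$, ending at a point $s_1x^\circ$. In each lap take two readings at each node. The first is $\Gamma^{1/q}/\hat s$ at the start of the hold, divided by its value at the start of the lap. The second is $L^m\sum_t1/(q\Gamma_{t-1})$, summed over the rounds of the hold.
\item \emph{Estimation.} Extrapolate each reading across the laps. This gives estimates of $\varphi$ and of $1/\chi$ at the nodes. For each $a$, fit both on $\mathcal Z^{m-1}$, in maximum norm, by polynomials of degree at most $L$ in each variable. At $x\in\cS$ use the first $\pi_a$ whose image contains $x$. Put $\hat\psi=q\hat\varphi^q/\hat\chi$, and extend $\hat\varphi,\hat\psi$ homogeneously with degrees $1,\beta$.
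\item \emph{Exploitation.} A \emph{plan} is a path with direction $x^\circ$ on $[0,s_1]$, a direction of the form $(1-\eps)\mathsf e_a+\eps x^\circ$ on each later interval $[js_1,(j+1)s_1]$, and length $S$ determined by $\int_0^S\hat\psi(v)\,ds=T$. Choose the plan with largest $\hat\varphi(v(S))$. Follow it from $s_1$ with $G_t=\hat\varphi(v(\hat s_{t-1}))\Gamma_{t-1}^\alpha$.
\end{enumerate}
If $\Gamma_n=0$, if a fitted polynomial is not positive on the cube, or if the plan ends early, pull arbitrary arms thereafter.
\end{definition}

\begin{theorem}\label{thm:TE}
Let $0<\alpha<1$. There are constants $C,T_0$, depending only on $m,\alpha,\mu$, such that for $T\ge T_0$ the regret of TE on every instance, with any number of types, satisfies
\[
R_T\le|\theta|^2\;T^{\frac{2-\alpha}{3-2\alpha}}\exp\!\big(C(\ln T)^{1-1/m}(\ln\ln T)^2\big).
\]
If $|\theta|\le n^{1/4}$, the factor $|\theta|^2$ can be replaced by $\sqrt d$. In particular $\mathcal R_T=T^{(2-\alpha)/(3-2\alpha)+o(1)}$.
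\end{theorem}

\subsection{Moment exploration}

For $\alpha=1$, the long-run value of arm $a$ is $M_a^*=\max_iM_{ia}$. The type attaining it may be rare. We pull each arm until that type is not too rare, and then detect it from the growth of the total reward.

\begin{definition}{\bf Moment Exploration (ME) Algorithm:}
Given $\bar d$, let $n_0=\lceil\ln T\rceil^{13\bar d}$ and $n_a=n_{a-1}^{12}$. Pull any arm up to round $8n_0$. For $a=1,\dots,m$:
\begin{enumerate}
\item Pull arm $a$ in rounds $8n_{a-1}<t\le8n_a$. For $0\le j\le2\bar d$, let $\tau_j$ be the first $t\ge n_a$ with $\sum_{k=n_a+1}^t1/\Gamma_{k-1}\ge j/(2\bar d)$. Note that $\tau_j\le 8n_a$.
\item Find a probability measure $\nu$ on $[0,1]$ with at most $\bar d$ atoms, whose rightmost atom $\hat M_a$ has mass at least $n_a^{-1/6}$, such that for all $j$
\[
\Big|\int e^{jx/(2\bar d)}\,d\nu(x)-\Gamma_{\tau_j}/\Gamma_{n_a}\Big|\le n_a^{-1/3}.
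\]
If $\Gamma_{n_a}=0$ or no such measure exists, set $\hat M_a=0$.
\end{enumerate}
After round $8n_m$, commit to an arm with largest $\hat M_a$.
\end{definition}

\begin{theorem}\label{thm:ME}
Let $\alpha=1$. Uniformly over instances with $|\theta|\le\bar d$, ME has regret $O(T\ln\ln T/\ln T)$. In particular $\mathcal R_T=\Theta(T\ln\ln T/\ln T)$.
\end{theorem}

\section{Discussion and conclusions}

Our results suggest three lessons for platforms with overlapping audiences.
\begin{enumerate}
\item Sublinear regret is possible exactly when reinforcement is at most linear. Beyond that point, one uninformed decision can have a permanent cost.
\item The main cost of exploration is its lasting effect on the population. Observing types after the fact does not improve the rates in Table~\ref{tbl}.
\item Under sublinear reinforcement, the platform needs to learn a schedule of arms, since no single arm need be near optimal.
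\end{enumerate}

The upper bounds also cover imperfect information about users, a case raised in \cite{SBJ}. Suppose each user displays one of $k$ signals, with an unknown law that depends on the type. Each rule mapping signals to arms acts as an arm with payoffs in $[\mu,1]$. So Theorems~\ref{thm:TE} and \ref{thm:ME} apply with $m^k$ arms, against an oracle that also sees the signal.

Our guarantees are asymptotic, and their constants are large. They require a positive floor $\mu$ and knowledge of $\alpha$ and $T$. We leave open the rates for general matrices with zero entries, and whether the factor $T^{o(1)}$ is necessary.

\newpage
\section{Appendix}

Positive constants $c,C$ and the notation $O,o,\asymp$ depend only on $m,\alpha,\mu$, and also on $\bar d$ when $\alpha\ge1$. We assume $T$ is large in terms of these parameters.

We use Freedman's inequality \cite{Freedman} in the following form. Suppose a martingale starts at $0$, has increments at most $b$ in absolute value, and has total conditional variance at most $w$. Then with probability at least $1-2e^{-z}$ its absolute value never exceeds $C(\sqrt{wz}+bz)$.

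\subsection{Proof of Proposition~\ref{prop:oracle}}

The lemmas in this subsection hold for every policy, including the \Oracle.

\begin{lemma}\label{lem:conc}
Let $\alpha,z>0$, fix a type $i$ and a time $t_0$, and let $\gamma\in(0,N_i(t_0)^\alpha/2]$ be $\mathcal F_{t_0}$-measurable. With probability at least $1-2e^{-z}$, for all $t\ge t_0$,
\[
\Big|\sum_kk^{-\alpha}-\sum_{l=t_0+1}^t\frac{(Mp_l)_i}{Z(l-1)}\Big|\le\gamma\sum_kk^{-2\alpha}+\frac z\gamma,
\]
where $k$ runs over $N_i(t_0),N_i(t_0)+1,\dots,N_i(t)-1$.
\end{lemma}

\begin{proof}
In round $l$, $N_i$ increases with probability $N_i^\alpha(Mp_l)_i/Z$. So $\prod_k(1\pm\gamma k^{-\alpha})$ is multiplied by a factor of conditional mean $1\pm\gamma(Mp_l)_i/Z\le\exp(\pm\gamma(Mp_l)_i/Z)$. Dividing by these exponentials gives two nonnegative supermartingales. Apply the maximal inequality to each, and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.
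\end{proof}

Now let $\alpha<1$ and $|\theta|\le n^{1/4}$. Put
\[
\delta=\sqrt d\,\eps,\qquad \eta=n^{-1/(4q)},\qquad \err_t=(d/t)^{1/2}+(|\theta|^2/t)^{1/q}.
\]
The following relations are immediate and will be used throughout:
\[
n^{1/q}\asymp\eps T^{1/q},\quad n=o(\eps T),\quad \delta\le C\eta,\quad \eta^K\le\eps,\quad \err_n\le2\eta,\quad \sum_{t\le T}\err_t\le CT\,\err_T\le C\delta T.
\]
If all coordinates of $y$ and $y'$ are $\asymp s$, then $\av{y^q}$, $\Psi(y)$ and $r_a(y)$ change by a factor $1+O(\|y-y'\|/s)$ between $y$ and $y'$, uniformly in $d$.

\begin{lemma}\label{lem:fluid}
With probability at least $1-1/T$, for all $n\le t\le T$ and all $i$, we have $\Gamma_t\ge\mu t/2$, $y_i(t)\asymp|u(t)|\asymp t^{1/q}$, and
\begin{align}
\|y(t)-Au(t)\|&\le CL\,\err_t\,t^{1/q},\label{eq:global}\\
\|y(t)-y(n)-A(u(t)-u(n))\|&\le CL\,\delta\,n^{1/q}\,(t/n).\label{eq:local}
\end{align}
\end{lemma}

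\begin{proof}
The bound on $\Gamma_t$ is Chernoff's. Apply Lemma~\ref{lem:conc} with $t_0=0$ and $z=3\ln T$ to every $i$ and every $\gamma\in\{2^{-1},\dots,2^{-L}\}$. Since $\sum k^{-2\alpha}\le CL\max(1,N_i^{1-2\alpha})$, the best $\gamma$ gives an error at most $CL\max(1,N_i^{1/2-\alpha})$. Also $\sum k^{-\alpha}=qN_i^{1/q}+O(|\theta|^{1/q})$ and $Z=d^{1/q}\av{y^\beta}$. Multiplying by $d^{1/q}/q$ yields
\begin{equation}\label{eq:raw}
|y_i-(Au)_i|\le CL\big(|\theta|^{2/q}+y_iN_i^{-1/2}\big).
\end{equation}
If $N_i\le\sqrt t$, then $y_i\le t^{3/(4q)}$. Otherwise $LN_i^{-1/2}=o(1)$. In both cases the right side is $o(t^{1/q})+o(y_i)$. Since $(Au)_i\asymp|u|$ for all $i$ and $\av{y^q}\asymp t$, it follows that $|u|\asymp t^{1/q}$, and then that $y_i\asymp t^{1/q}$. Thus $N_i\asymp t/d$, and \eqref{eq:raw} gives \eqref{eq:global}.

For \eqref{eq:local} take $t_0=n$ and $\gamma=N_i(n)^{\alpha-1/2}/2$. Now $\sum k^{-2\alpha}\le C(t/n)N_i(n)^{1-2\alpha}$, and replacing $\sum k^{-\alpha}$ by an integral costs at most $N_i(n)^{-\alpha}$. The total error is at most $CL(t/n)N_i(n)^{1/2-\alpha}$. Multiply by $d^{1/q}/q$ as before.
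\end{proof}

We record two facts about paths. First, \eqref{eq:id} gives
\begin{equation}\label{eq:avg}
\varphi(v(S))^q=\int_0^S v'(s)\cdot r(Av(s))\;\psi(v(s))\,ds,
\end{equation}
so $V\le1$. Second, $\psi(v)\asymp s^\beta$ and $|\psi(v)-\psi(\tilde v)|\le Cs^{\beta-1}\|v-\tilde v\|$ when $|v|=|\tilde v|=s$. Integrating, and using $\beta>0$, gives the following stability property.
\begin{itemize}
\item[(S)] Suppose two paths of length $O(T^{1/q})$ are within $b$ of each other on their common domain, and their lengths differ by at most $b$. Then their costs, and their terminal values of $\varphi^q$, differ by $O(bT^\alpha)$.
\end{itemize}

\begin{lemma}\label{lem:cost}
On the event of Lemma~\ref{lem:fluid}, the polygonal path through $u(0),\dots,u(T)$ has cost $T+O(L\delta T)$. Consequently $\E[\Gamma_T^*]\le VT+O(L\delta T)$.
\end{lemma}

\begin{proof}
The first $n$ steps cost $O(|u(n)|^q)=O(n)$. Step $t>n$ has length $h_t\asymp t^{1/q}/t$, and along it $\psi=(1+O(L\,\err_{t-1}))/h_t$ by \eqref{eq:global}. So it costs $1+O(L\,\err_{t-1})$. Summing proves the first claim. For the second, \eqref{eq:global} gives $\Gamma_T\le\varphi(u(T))^q+O(L\delta T)$, and $\varphi(u(T))^q$ is at most $V$ times the cost.
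\end{proof}

This is the upper bound of Proposition~\ref{prop:oracle} for $\alpha<1$. For $\alpha=1$ the upper bound is trivial. The lower bounds follow from the proofs of Theorems~\ref{thm:TE} and \ref{thm:ME}, which compare the algorithms directly with $VT$ and $T\max_{i,a}M_{ia}$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\bar\mu=(1+\mu)/2$, and take all $\theta_i=1$.

In Parts 1 and 2 we use two instances that are mirror images under exchanging the labels $1$ and $2$. Their entries differ only near $\bar\mu$, and by at most $\Delta$. The laws of the first $n$ rounds, including types, then have KL divergence $O(n\Delta^2)$. If $n\Delta^2$ is small, their total variation distance is at most $1/4$.

The events $\mathcal B_a=\{u_a(n)\le|u(n)|/2\}$, $a=1,2$, are the same functions of the history in both instances, and at least one of them occurs. So for some $a$, the event $\mathcal B_a$ has probability at least $3/8$ in instance $a$. By symmetry we assume $a=1$ and work in instance 1.

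{\bf Part 1.} There are two types. In instance 1, $M_{11}=\bar\mu$, $M_{22}=\bar\mu-\Delta$, and all other entries equal $\mu$. Here $\Delta$ is a small constant times $\eps$.

In state $Ax$ with $x\in\cS$, type 1 arrives with probability at most
\[
F(x_1)=\Big(1+\Big(\frac{\mu}{\mu+(\bar\mu-\mu)x_1}\Big)^\beta\Big)^{-1},
\]
with equality at $x_1=1$. Type 2 arrives with probability at most $F(1)$. Let $r^*=\mu+(\bar\mu-\mu)F(1)$. Since $F'\ge c$ and $F(1)\ge1/2$,
\[
r_1(Ax)\le r^*-c(1-x_1),\qquad r_a(Ax)\le r^*-\Delta/2\quad(a\ne1).
\]
On the event of Lemma~\ref{lem:fluid}, the conditional mean reward in round $t+1>n$ is therefore at most $r^*+O(L\,\err_t)$. If $\mathcal B_1$ also occurs, then $1-u_1(t)/|u(t)|\ge|u(n)|/(2|u(T)|)\ge c\eps$, and this bound drops by $c\eps$.

Always pulling arm 1 earns at least $r^*-O(L\,\err_t)$ in each such round, by the same lemma. Hence
\[
R_T\ge c\eps T-O(n+LT\,\err_T).
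\]
Here $\err_T=O(T^{-1/2}+T^{-1/q})$, so the last term is $o(\eps T)$.

{\bf Part 2.} For $\alpha=1$ define $u(t)=\sum_{k\le t}p_k/|N(k-1)|$ and $\ell=\ln\ln T$. Lemma~\ref{lem:conc} with $\gamma=1/2$ shows, on any instance, that with probability at least $1-2de^{-z}$,
\begin{equation}\label{eq:log}
|\ln N_i(t)-(Mu(t))_i|\le2z+2+\ln|\theta|\qquad\text{for all }i,t.
\end{equation}

There are three types. Type 3 pays $\bar\mu$ on every arm. Type $i\in\{1,2\}$ pays $\mu$ on all arms other than $i$. In instance 1, $M_{11}=\bar\mu+\Delta$ and $M_{22}=\bar\mu$. Take $\Delta=c_1\ell/\ln T$ and, in this part, $n=\lceil\ln T\rceil$. Then $n\Delta^2\to0$.

We always have $|u(t)|\ge\ln t-2$. With probability $1-o(1)$, \eqref{eq:log} holds with $z=\sqrt\ell$, and $\Gamma_t\ge\mu t/2$ for all $t\ge n$, so that $|u(T)|\le C\ln T$. If $\mathcal B_1$ also occurs, then for $n\le t\le T$,
\[
\ln\frac{N_1(t)}{N_3(t)}\le\Delta|u(T)|-(\bar\mu-\mu)\frac{|u(n)|}2+O(\sqrt\ell).
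\]
This tends to $-\infty$ if $c_1$ is small. Every arm has mean reward at most $\bar\mu+\Delta\lambda_1(t)$. Hence $\E[\Gamma_T]\le\bar\mu T+(5/8+o(1))\Delta T$.

Always pulling arm 1 has mean reward $\bar\mu+\Delta\lambda_1(t)-(\bar\mu-\mu)\lambda_2(t)$. Let $t\ge\sqrt T$. Applying \eqref{eq:log} with $z=\sqrt\ell$ gives $\E\lambda_1(t)=1-o(1)$. Applying it with $z=2\ell$ gives $\E\lambda_2(t)=O(\ln^{-2}T)=o(\Delta)$. This policy thus earns $\bar\mu T+(1-o(1))\Delta T$, and $R_T\ge(3/8-o(1))\Delta T$.

{\bf Part 3.} There are two types. In instance $a\in\{1,2\}$, $M_{1a}=\bar\mu$ and all other entries equal $\mu$.

Always pulling $a$ is optimal from every state. To see this, couple its population $N$ with the population $N'$ of any other policy, using a common uniform variable $U$ in each round. Let type 1 give a reward when $U<\lambda_1M_{1I_t}$, and type 2 when $U>1-\lambda_2\mu$. This preserves $N_1\ge N_1'$ and $N_2\le N_2'$. So the mean reward $\mu+\lambda_1(M_{1I_t}-\mu)$ is always at least as large under the first policy.

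Let $W_T(N)$ be the optimal expected reward in $T$ rounds from $N$. Under arm $a$, the successive rewards form an urn with weights $\bar\mu N_1^\alpha$ and $\mu N_2^\alpha$. Rubin's theorem \cite{Davis} states that almost surely one color receives all but finitely many draws. By its exponential embedding, this color is 1 with probability
\[
w(N)=\mathbb P\big(Y_{N_1}/\bar\mu<Y'_{N_2}/\mu\big),\qquad Y_j=\sum_{k\ge j}\mathcal E_kk^{-\alpha},
\]
where the $\mathcal E_k$ are independent unit exponentials and $Y'$ is an independent copy of $Y$. Therefore $W_T(N)/T\to\mu+(\bar\mu-\mu)w(N)$. Since $Y_1=Y_2+\mathcal E_1$, and $\mathcal E_1$ and $Y_1'$ are unbounded, $w(2,1)>w(1,1)$.

In one of the two instances the first pull is wrong with probability at least $1/2$. A wrong first pull moves probability $(\bar\mu-\mu)/2$ from a type 1 reward to no reward. It thus loses at least $\frac12(\bar\mu-\mu)(W_{T-1}(2,1)-W_{T-1}(1,1))=\Omega(T)$. \qed

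\subsection{Proof of Proposition~\ref{prop:commit}}

By Lemma~\ref{lem:fluid}, with probability $1-o(1)$ the point $u(t)/|u(t)|$ is within $o(1)$ of a vertex of $\cS$ in all but $o(T)$ rounds. Since $\chi(\mathsf e_1)\le1/2<\chi(\mathsf e_2)$, the policy earns at most $(\chi(\mathsf e_2)+o(1))T$.

The ratio $(Mx)_1/(Mx)_2$ has positive derivative in $x_1$ on $[0,1]$. Hence $r_2(Ax)\ge\chi(\mathsf e_2)+cx_1$. Consider the path that moves a length $b\le1$ along $\mathsf e_1$ and then a length $1$ along $\mathsf e_2$. The first leg carries a fraction $O(b^q)$ of the cost, and $x_1\ge b/2$ on the second. By \eqref{eq:avg}, $V\ge\chi(\mathsf e_2)+cb-O(b^q)$. As $q>1$, this exceeds $\chi(\mathsf e_2)$ for small $b$. Proposition~\ref{prop:oracle} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:TE}}

If $|\theta|>n^{1/4}$, then $|\theta|^2\eps T\ge T$ and there is nothing to prove. So assume $|\theta|\le n^{1/4}$. Let
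\[
B=\exp(L^{1-1/m}\ln L)=T^{o(1)},
\]
and write $f\lesssim f'$ for $f\le B^Cf'$. This absorbs powers of $L$, and $B^C\eta\to0$ for every fixed $C$. By Lemma~\ref{lem:cost}, it suffices to show that $VT-\Gamma_T\lesssim\delta T$ with probability $1-O(1/T)$.

We work on the event of Lemma~\ref{lem:fluid}. All martingales below are stopped when one of its inequalities first fails, so their increments obey the stated bounds surely.

While a path is being followed, let $\zeta_t=\hat s_t-\hat s_{t-1}$. Then $v(\hat s_t)-v(\hat s_{t-1})=\zeta_tp_t$, and $\zeta_t=\xi_t$ except in the last round of a segment. With $v=v(\hat s_{t-1})$ and $y=y(t-1)$, equations \eqref{eq:id} and \eqref{eq:xi} give
\begin{equation}\label{eq:mean}
\bar\xi_t:=\E[\xi_t\mid\mathcal F_{t-1}]=\frac{v\cdot r(y)}{qG_t}=h_t\,\frac{\av{(Av)y^\beta}}{G_t}.
\end{equation}

\subsubsection{The tour}

\begin{lemma}\label{lem:tour}
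One lap multiplies $s$ by a factor $\Lambda$ with $L\le\Lambda\lesssim1$. Moreover, every polynomial $P$ of degree at most $L$ in each of $m-1$ variables satisfies
\[
\max_{[0,1]^{m-1}}|P|\lesssim\max_{\mathcal Z^{m-1}}|P|.
\]
\end{lemma}

\begin{proof}
There are $O(g^{m-1})$ moves between clusters, each adding $O(\ln L)$ to $\ln s$. There are $O(L^{m-1})$ holds and moves within clusters, each adding $O(L^{-m}+g'\tau/\omega)=O(L^{-m})$. The final stretch adds $\ln L$. So $\ln L\le\ln\Lambda\le C\ln B$.

It suffices to prove the second claim for one variable and apply it to each coordinate in turn. Suppose $|P|\le1$ on $\mathcal Z$. Substitute $z=\omega+(1-\omega)(2+w+w^{-1})/4$. Every $z\in[0,1]$ comes from a complex $w$ with $1-C/L\le|w|\le1$. The polynomial $H(w)=w^LP(z)$ has degree at most $2L<gg'$. So we can write
\[
H(w)=\sum_{j<g}w^jH_j(w^g),\qquad\deg H_j<g',\qquad w^jH_j(w^g)=\frac1g\sum_{\upsilon^g=1}\upsilon^{-j}H(\upsilon w).
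\]
Taking $w=e^{\mathrm il\tau}$ shows that $|H_j|\le1$ at the $g'$ points $e^{\mathrm igl\tau}$, $l<g'$. These points are at least $\tau$ apart. Lagrange interpolation gives $|H_j|\le g'(2/\tau)^{g'}$ on the unit disc. Hence $|P|\le Cgg'(2/\tau)^{g'}\lesssim1$ on $[0,1]$.
\end{proof}

\subsubsection{The exploration phase follows a differential equation}

Let $v(s)$, $s_0\le s\le s_1$, be the sequence of laps. Let $Y$ solve
\begin{equation}\label{eq:ode}
Y'(s)=\kappa(s,Y(s))\,Av'(s),\qquad Y(s_0)=y(n),\qquad \kappa(s,y)=\frac{\av{y^q}}{\av{(Av(s))y^\beta}}.
\end{equation}
In the variables $\rho=Y/(Av)$ and $\sigma=\ln s$, this reads
\begin{equation}\label{eq:rho}
\frac{d\rho_i}{d\sigma}=\frac{s(Av')_i}{(Av)_i}\,(\kappa-\rho_i),\qquad \kappa=\frac{\av{(Av)^q\rho^q}}{\av{(Av)^q\rho^\beta}}.
\end{equation}
The rates $s(Av')_i/(Av)_i$ lie in $[\mu,1/\mu]$. The equation has period $\ln\Lambda$ in $\sigma$ and is homogeneous of degree one in $\rho$. Since $\kappa$ is a weighted average of the $\rho_i$, the coordinates of $\rho$ stay within their initial range.

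The vector $u(n)$ is a multiple of $x^\circ$, and $\varphi(x^\circ)=1$. So \eqref{eq:global} gives $s_0=|u(n)|(1+O(L\eta))$ and $\rho=\mathbf 1+O(L\eta)$ at $s_0$. Therefore
\begin{equation}\label{eq:near}
\|\rho-\mathbf 1\|\le CL\eta\quad\text{on }[s_0,s_1].
\end{equation}

We define the \emph{ideal readings} at a node $x$ from this solution. The first is $\av{Y^q}^{1/q}/s$ at the start of the hold, divided by its value at the start of the lap. The second is the average of $1/(x\cdot r(Y))$ with respect to $\sigma$ over the hold. If $\rho\equiv\mathbf 1$, they equal $\varphi(x)$ and $1/\chi(x)$.

\begin{lemma}\label{lem:track}
With probability $1-O(1/T)$, exploration ends at a time $t_1\lesssim n$, we have $\|y(t)-Y(\hat s_t)\|\lesssim\delta n^{1/q}$ for $n\le t\le t_1$, and every reading is within $B^C\delta$ of the ideal one.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tour} we can fix an integer $n'\lesssim n$ with
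\begin{equation}\label{eq:nprime}
\frac\mu q\sum_{k=n+1}^{n'}\frac1k>2(2D+1)\ln\Lambda+1.
\end{equation}
Then $n'<T$. During exploration $cn^{1/q}\le\hat s\lesssim n^{1/q}$ and $\xi_t\lesssim n^{1/q}/n$, and the number of segments is $\lesssim1$. So for any predictable $f_k$ with $|f_k|\lesssim1$, Freedman's inequality gives, with probability at least $1-T^{-3}$,
\begin{equation}\label{eq:test}
\Big|\sum_{k=n+1}^tf_k(\bar\xi_k-\zeta_k)\Big|\lesssim\eps n^{1/q}\qquad\text{for all }t\le\min(t_1,n').
\end{equation}
We use this for fewer than $T$ choices of $f$.

First take $f_k=n^{1/q}/\hat s_{k-1}$. By \eqref{eq:mean}, $\bar\xi_k/\hat s_{k-1}\ge\mu/(qk)$. Since $\zeta_k\le\hat s_{k-1}$, we also have
\begin{equation}\label{eq:loglength}
\sum_k\zeta_k/\hat s_{k-1}\le2\ln(s_1/s_0)=2(2D+1)\ln\Lambda.
\end{equation}
Comparing with \eqref{eq:nprime} shows that $t_1<n'$.

Next let $\kappa_k=\kappa(\hat s_{k-1},y(k-1))$, so $\kappa_k\lesssim1$. Since $\Gamma_{k-1}=\av{y(k-1)^q}(1+O(\eps))$, equation \eqref{eq:mean} gives $h_k=\kappa_k\bar\xi_k(1+O(\eps))$. Combining \eqref{eq:local} with \eqref{eq:test} for $f_k=\kappa_k(Ap_k)_i$, we get
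\[
y(t)=y(n)+\sum_{k=n+1}^t\kappa(\hat s_{k-1},y(k-1))\,Ap_k\,\zeta_k+O(B^C\delta n^{1/q}).
\]
No step crosses the end of a segment. So $Y(\hat s_t)$ satisfies the same recursion, with Euler error $O(\sum_k\zeta_k^2/\hat s_{k-1})\lesssim n^{1/q}/n$.

On the region $y/(Av(s))\in[1/2,2]^d$, the function $\kappa(s,\cdot)$ is $C/s$-Lipschitz in the maximum norm. By \eqref{eq:loglength}, the discrete Gronwall inequality amplifies the errors by at most $\Lambda^C\lesssim1$. The resulting bound and \eqref{eq:near} keep $y$ in this region, by induction on $t$. This proves the second claim, and with it the claim for the first reading.

For the second reading, \eqref{eq:mean} gives $1/(q\Gamma_{k-1})=\bar\xi_k/(v\cdot r(y))$. Apply \eqref{eq:test} with $f_k=n^{1/q}/(v\cdot r(y))$ during the hold and $f_k=0$ otherwise. Then replace $y$ by $Y$ and the sum by an integral. Up to an error $\lesssim\delta$, the reading equals $L^m\int ds/(s\,x\cdot r(Y))$ over the hold, which is the ideal reading.
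\end{proof}

\subsubsection{Accuracy of the estimates}

\begin{lemma}\label{lem:extrap}
On the event of Lemma~\ref{lem:track}, the two extrapolated values at each node $x$ are within $B^C\delta$ of $\varphi(x)$ and $1/\chi(x)$.
\end{lemma}

\begin{proof}
Let $P$ map the value of $\rho$ at the start of a lap to its value at the end. Fix one reading, and let $H(\rho)$ be its ideal value in a lap started at $\rho$. The ideal readings are $H(\rho^{(j)})$, $0\le j\le2D$, where $\rho^{(j)}=P^j\rho^{(0)}$. The target is $b^*=H(\mathbf 1)$. The maps $P$ and $H$ are homogeneous of degrees $1$ and $0$, and $P(\mathbf 1)=\mathbf 1$.

\emph{Analyticity.} On a complex polydisc $\|\rho-\mathbf 1\|\le c$, the vector field \eqref{eq:rho} is holomorphic and $C$-Lipschitz, uniformly in $d$ and $\sigma$. It vanishes at $\mathbf 1$. By Gronwall's inequality there is $C_1$ such that solutions started within $B^{-C_1}$ of $\mathbf 1$ stay in the polydisc for $D+1$ laps. So for $l\le D$, the function $H\circ P^l$ is holomorphic and bounded by $C$ on $\|\rho-\mathbf 1\|<B^{-C_1}$.

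\emph{Reduction to $m$ dimensions.} Let $U$ be the span of $\rho^{(0)}$ and the $m$ vectors $(A\mathsf e_a)/(Ax^\circ)$. It contains $\mathbf 1$. The map $P$ preserves $U$, because the increments of $Y$ lie in the column space of $A$, and laps start and end on the ray through $x^\circ$. Let $U_0=\{z\in U:z_1=0\}$, which has dimension at most $m$. Near $0\in U_0$ define
\[
\bar P(z)=\frac{P(\mathbf 1+z)}{P_1(\mathbf 1+z)}-\mathbf 1\in U_0,
\]
where $P_1$ is the first coordinate of $P$.

\emph{Contraction.} Since $q-\beta=1$, the linearization of \eqref{eq:rho} at $\mathbf 1$ moves each $z_i$ toward the weighted average $\av{(Av)^qz}/\av{(Av)^q}$ at rate at least $\mu$. So one lap multiplies $\max_iz_i-\min_iz_i$ by at most $\Lambda^{-\mu}\le1/2$. This quantity is a norm on $U_0$. Hence all eigenvalues of $\bar P'(0)$ have modulus at most $1/2$.

\emph{A linear recurrence.} Consider power series on $U_0$ with zero constant term, modulo terms of degree at least $K$. They form a space of dimension at most $D$. The operator $f\mapsto f\circ\bar P$ on this space is block triangular with respect to degree. Its eigenvalues are nonempty products of eigenvalues of $\bar P'(0)$. Let $Q$ be its characteristic polynomial, multiplied by a monomial to have degree $D$. Then $Q$ is admissible in \eqref{eq:res}.

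Every admissible $Q$ has $\sum_l|Q_l|\le(3/2)^D$ and $Q(1)\ge2^{-D}$. By the Cayley--Hamilton theorem and homogeneity, the function
\[
F(z)=\sum_{l=0}^DQ_l\big(H(P^l(\mathbf 1+z))-b^*\big),\qquad z\in U_0,
\]
has no Taylor terms of degree below $K$. It is bounded on the ball of radius $B^{-C_1}$ in the complexification of $U_0$. Schwarz's lemma on complex lines gives $|F(z)|\le C(B^{C_1}\|z\|)^K$.

Take $z=\rho^{(j)}/\rho_1^{(j)}-\mathbf 1$ for $j\le D$. By \eqref{eq:near}, $|F(z)|\lesssim\eta^K\le\eps$. By Lemma~\ref{lem:track}, the pair $(b^*,Q)$ therefore makes \eqref{eq:res} $\lesssim\delta$ for the actual readings $b_j$.

\emph{Conclusion.} The minimizing pair $(\hat b,\hat Q)$ does at least as well. Evaluate $\sum_{j,l}Q_j\hat Q_lb_{j+l}$ by summing in both orders. It is within $B^C\delta$ of both $Q(1)\hat Q(1)\hat b$ and $Q(1)\hat Q(1)b^*$. Hence $|\hat b-b^*|\lesssim\delta$.
\end{proof}

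Each $(Ax)_i$ is bounded above and below on $\cS$. So $\varphi\circ\pi_a$ and $(1/\chi)\circ\pi_a$ extend to bounded holomorphic functions on a complex neighborhood of the cube, with bound and neighborhood independent of the instance. Bernstein's theorem \cite[Ch.~8]{Tref}, applied in each variable, shows that their Chebyshev series truncated at degree $L$ have uniform error at most $Ce^{-cL}\le\eps$.

By Lemma~\ref{lem:extrap}, these truncations fit the data to within $B^C\delta$, and hence so do the fitted polynomials. Applying Lemma~\ref{lem:tour} to the difference gives
\begin{equation}\label{eq:est}
|\hat\varphi/\varphi-1|+|\hat\psi/\psi-1|\lesssim\delta\qquad\text{on }\mathbb R_+^m\setminus\{0\}.
\end{equation}

\subsubsection{The exploitation phase}

From now on $v$ is the chosen plan and $S$ is its length. Recall that $cn^{1/q}\le s_1\lesssim\eps T^{1/q}$.

\begin{lemma}\label{lem:plan}
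If \eqref{eq:est} holds, then $|\cost(v)-T|\lesssim\delta T$ and $VT-\varphi(v(S))^q\lesssim\delta T$.
\end{lemma}

\begin{proof}
The first claim holds for every plan, by \eqref{eq:est}. For the second, take a path $v^*$ whose ratio of reward to cost is at least $V-\eps$. Rescale it to have cost $T$, which preserves the ratio. Its length is then $S^*\asymp T^{1/q}$. Extend it beyond $S^*$ in any fixed direction.

Approximate $v^*$ by steps $s_1\mathsf e_a$. At step $j$, choose a coordinate in which the approximation is behind $v^*(js_1)$. After each step no coordinate is ahead by more than $s_1$, so none is behind by more than $ms_1$. Now replace the first direction by $x^\circ$, and each later $\mathsf e_a$ by $(1-\eps)\mathsf e_a+\eps x^\circ$. The resulting path is within $C(s_1+\eps s)$ of $v^*(s)$.

By (S) and \eqref{eq:est}, its estimated cost up to $S^*$ is $T+O(B^C\delta T)$. Changing its length by $O(B^C\delta T^{1/q})$ therefore makes it a plan. By (S), its terminal value of $\varphi^q$ is at least $VT-B^C\delta T$. By \eqref{eq:est}, the chosen plan is as good up to a factor $1-B^C\delta$.
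\end{proof}

Let $t_2$ be the time at which the plan ends, or $T$ if that is earlier.

\begin{lemma}\label{lem:follow}
With probability $1-O(1/T)$, for all $t_1\le t\le t_2$,
\[
E_t:=\|y(t)-Av(\hat s_t)\|+\Big\|\sum_{k=t_1+1}^t(h_k-\zeta_k)p_k\Big\|\ \lesssim\ \nu_t:=\min\big(\eta t^{1/q},\,\delta T^{1/q}\big).
\]
\end{lemma}

\begin{proof}
The sequence $\nu_t$ is nondecreasing, and $\err_t\,t^{1/q}\le\delta t^{1/q}+\eta n^{1/q}\le C\nu_t$. Lemma~\ref{lem:track} and \eqref{eq:near} give $E_{t_1}\lesssim\eta n^{1/q}$. Using \eqref{eq:global} at times $t_1$ and $t$, we obtain
\[
E_t\le B^C\nu_t+C\Big\|\sum_{k=t_1+1}^t\big[(h_k-\bar\xi_k)+(\bar\xi_k-\xi_k)+(\xi_k-\zeta_k)\big]p_k\Big\|.
\]
Since $p_{k,a}\ge\eps/m$, we have
\[
\xi_k\le C\eps^{-1}k^{-\alpha}\le C\eps n^{1/q},\qquad \E[\xi_k^2\mid\mathcal F_{k-1}]\le C\eps^{-1}k^{-2\alpha}.
\]
Suppose for now that $E_k\le k^{1/q}/L$ for $t_1\le k<t$. Then $\hat s_k\asymp k^{1/q}$ for $t_1\le k\le t$. We bound the three sums in turn.

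\emph{Bias.} Write $y=(Av)(\mathbf 1+z)$ with $\|z\|\le1/2$, and let $\av{\cdot}_v$ be the average with weights proportional to $(Av)^q$. Since $\beta=\alpha q$, the first-order terms cancel in
\[
\frac{\av{(Av)y^\beta}}{\varphi(v)\av{y^q}^\alpha}=\frac{\av{(\mathbf 1+z)^\beta}_v}{\av{(\mathbf 1+z)^q}_v^{\,\alpha}}=1+O(\|z\|^2).
\]
By \eqref{eq:mean} and \eqref{eq:est}, $|h_k-\bar\xi_k|\le h_k(B^C\delta+CE_{k-1}^2k^{-2/q})$, where $h_k\asymp k^{1/q-1}$. The first term sums to $O(B^C\delta t^{1/q})$.

\emph{Noise.} By Freedman's inequality and a union bound over $t$, with probability $1-O(1/T)$ the second sum is
\[
\lesssim\Big(\eps^{-1}\sum_{k=n}^tk^{-2\alpha}\Big)^{1/2}+\eps n^{1/q}\ \lesssim\ \max_{n\le k\le t}k^{1/q}(\eps k)^{-1/2}.
\]
The maximum is at most $\eta t^{1/q}$, because $(\eps n)^{-1/2}\le n^{-1/4}\le\eta$. It is also at most $C\eps T^{1/q}$. Indeed the expression is monotone in $k$, and this bound holds at $k=n$ and, since $\eps^3T\ge1$, at $k=T$. So the second sum is $\lesssim\nu_t$.

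\emph{Truncation.} At most $C(t/n)^{1/q}$ segments have ended by time $t$, and each contributes at most $C\eps n^{1/q}$. So the third sum is at most $C\eps t^{1/q}\le C\nu_t$.

Altogether, for some constant $C_2$,
\[
E_t\le B^{C_2}\nu_t+C\sum_{k=t_1}^{t-1}E_k^2\,k^{-1-1/q}.
\]
We conclude by induction that $E_t\le2B^{C_2}\nu_t$. If this holds for all $k<t$, then the supposition above is valid. Moreover $\nu_k^2k^{-1/q}\le\eta\nu_t$, so the last sum contributes at most $CB^{2C_2}L\eta\,\nu_t\le B^{C_2}\nu_t$.
\end{proof}

We can now finish the proof. We claim that $S-\hat s_{t_2}\lesssim\delta T^{1/q}$. This is trivial if the plan is completed, so suppose $t_2=T$.

Both $|u(t_1)|$ and $s_1$ are $\lesssim\eps T^{1/q}$. Lemma~\ref{lem:follow} therefore gives $\|u(t)-v(\hat s_t)\|\lesssim\delta T^{1/q}$ for $t_1\le t\le T$. Paths are $1$-Lipschitz and parametrized by their $\ell_1$ norm. So (S) applies, with $b\lesssim\delta T^{1/q}$, to the polygonal path $u$ and the restriction of $v$ to $[0,\hat s_T]$.

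By Lemma~\ref{lem:cost}, this restriction has cost at least $T-B^C\delta T$. By Lemma~\ref{lem:plan}, the whole plan has cost at most $T+B^C\delta T$. On the remaining part $\psi\asymp T^\alpha$, which proves the claim.

Finally, Lemmas~\ref{lem:follow} and \ref{lem:plan} give
\[
\Gamma_T\ge\av{y(t_2)^q}-|\theta|\ge\varphi(v(S))^q-O(B^C\delta T)\ge VT-O(B^C\delta T).
\]
Thus $R_T\le B^C\sqrt d\,\eps T$, which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:ME}}

We use $u(t)$ and $\ell=\ln\ln T$ as in \eqref{eq:log}. We may discard events of probability $O(1/\ln T)$. So assume that $\Gamma_t\ge\mu t/2$ for $t\ge n_0$, and that $|\ln N_i(t)-(Mu(t))_i|\le3\ell$ for all $i,t$.

Suppose arm $a$ is pulled throughout $(t_0,t]$, and $M_{ia}=M_a^*$. Since $N_i(t_0)\ge1$, for every type $j$ we get
\begin{equation}\label{eq:ratio}
\frac{N_j(t)}{N_i(t)}\le N_j(t_0)(\ln T)^{12}\exp\big(-(M_a^*-M_{ja})(|u(t)|-|u(t_0)|)\big).
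\end{equation}

\emph{The true measure is feasible.} Let $\nu_a$ put mass $N_j(n_a)/|N(n_a)|$ at $M_{ja}$ for each $j$. Sum \eqref{eq:ratio} over $j$ with $t_0=8n_{a-1}$. This shows that the atom $M_a^*$ has mass at least $(9n_{a-1}\ln^{12}T)^{-1}\ge n_a^{-1/6}$.

For each type $i$, the process
\[
N_i(t)\Big/\prod_{k=n_a+1}^t\Big(1+\frac{M_{ia}}{|N(k-1)|}\Big),\qquad n_a\le t\le8n_a,
\]
is a martingale with increments bounded by $1$. By Doob's inequality it stays within $n_a^{3/5}$ of its initial value, except with probability $O(n_a^{-1/5})$. At $t=\tau_j$ the product equals $\exp(jM_{ia}/(2\bar d)+O(1/n_a))$. Summing over $i$,
\[
\Gamma_{\tau_j}/\Gamma_{n_a}=\int e^{jx/(2\bar d)}\,d\nu_a(x)+O(n_a^{-2/5}).
\]
So $\nu_a$ satisfies the constraints of the algorithm.

\emph{Feasible measures have close rightmost atoms.} Let $\nu,\nu'$ be feasible, with rightmost atoms $b>b'$. Put
\[
f(x)=\prod_{x'\in\operatorname{supp}\nu'}\big(e^{x/(2\bar d)}-e^{x'/(2\bar d)}\big)^2.
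\]
This is a combination of the functions $e^{jx/(2\bar d)}$, $j\le2\bar d$, with bounded coefficients. It is nonnegative, and $\int f\,d\nu'=0$. Hence
\[
n_a^{-1/6}\Big(\frac{b-b'}{2\bar d}\Big)^{2\bar d}\le\int f\,d\nu\le Cn_a^{-1/3}.
\]
It follows that $|\hat M_a-M_a^*|\le Cn_a^{-1/(12\bar d)}\le C/\ln T$. So the chosen arm $a$ has $M_a^*\ge\max_{i,a'}M_{ia'}-C/\ln T$.

\emph{Exploitation.} Apply \eqref{eq:ratio} with $t_0=8n_m\le(\ln T)^C$. For $t\ge\sqrt T$ we have $|u(t)|-|u(t_0)|\ge(\ln T)/5$. So a type $j$ with gap $x=M_a^*-M_{ja}$ arrives with probability at most $(\ln T)^CT^{-x/5}$. For a large constant $C'$, the types with gap above $C'\ell/\ln T$ therefore have total probability at most $1/\ln T$.

The mean reward in each round after $\sqrt T+1$ is thus at least $\max_{i,a'}M_{ia'}-O(\ell/\ln T)$. Since $\E[\Gamma_T^*]\le T\max_{i,a'}M_{ia'}$, the theorem follows. \qed

\end{document}
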